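\documentclass[11pt]{llncs}
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\usepackage[a4paper,margin=1in]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tr}{\mathrm{tr}\,}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Po}{P_{\mathrm{opt}}}
\newcommand{\ro}{r_{\mathrm{opt}}}

\begin{document}
\title{Outlier Recognition in High Dimension\\ Below the Core-set Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Minimum enclosing ball with outliers asks for the smallest ball that covers all but a $\gamma$ fraction of $n$ points in $\mathbb{R}^d$. The known $(1+\epsilon)$-approximation algorithms in high dimension search for a core-set. A core-set may need $1/\epsilon$ points, so their running times have exponent at least $1/\epsilon$. We give an algorithm with a smaller exponent. It sums a few random points, adds Gaussian noise, and denoises the sum by a convex program. With $(1+\delta)\gamma n$ outliers allowed, it takes $\tilde O(1/(\delta\gamma))^{0.76/\epsilon+O(1)}nd$ time. With no extra outliers, it takes $\tilde O(n)^{0.76/\epsilon+O(1)}d$ time. When the inliers are few, the exponent drops to $1/(2\epsilon)+O(1)$, which is optimal for lists of candidate centers that work for every optimal inlier set. A second algorithm has a bound independent of $\gamma$ and halves the previous exponent $2/\epsilon$ of $1/\delta$.
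\end{abstract}

\section{Introduction}

Data collected at scale usually contain items that do not belong, and no labels say which ones they are. A simple geometric model assumes that the normal items lie in a small ball of the feature space. Recognizing the outliers then amounts to computing a {\em minimum enclosing ball (MEB) with outliers}. This problem is strongly NP-hard when the dimension is part of the input~\cite{She}, so one looks for approximations.

Ding and Ye~\cite{DY} compute a ball of radius at most $1+\epsilon$ times the optimum that excludes at most $(1+\delta)\gamma n$ points, where $\gamma$ is the outlier ratio. Their main theorem finds its center in a random tree with about $((1+\frac1\delta)\ln\frac1\epsilon)^{\lceil 2/\epsilon\rceil}$ nodes, each processed in linear time. Ding~\cite{D20,D23} reduced the number of candidates to roughly $\frac1{1-\gamma}(1+\frac1\delta)^{2/\epsilon+1}$ and gave sub-linear time versions.

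The exponent in these bounds is the size of a {\em core-set}, a subset of the inliers whose MEB center approximates the optimal one. B\u{a}doiu and Clarkson~\cite{BC08} proved that the best possible size is $\lceil1/\epsilon\rceil$. Trying all subsets of this size takes $n^{1/\epsilon+O(1)}d$ time, and doing so on a uniform sample gives exponent $1/\epsilon$ with base roughly $1/(\delta\gamma)$. No better core-set construction can lower this exponent.

\medskip
\noindent\textbf{Our main contributions.} We show that the core-set size is not a barrier for the problem itself.
\begin{enumerate}
\item We obtain the guarantee of~\cite{DY} in $O(Cnd)$ time with
\[
C=\Big(O\big(\tfrac1{\delta\gamma}\ln\tfrac2{\delta\gamma}\big)\Big)^{0.76/\epsilon+O(1)}
\]
(Theorem~\ref{thm-main} and Corollary~\ref{cor}). This also gives a $(1+\epsilon)$-approximation without extra outliers in $(O(n\ln n))^{0.76/\epsilon+O(1)}d$ time. To our knowledge, these are the first bounds with a leading exponent below $1/\epsilon$.
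\item If the slack $\delta\gamma n$ is at least a fixed fraction of the number of inliers, the same algorithm attains the exponent $1/(2\epsilon)+O(1)$. We prove a matching lower bound on the number of candidates (Theorem~\ref{thm-lower}).
\item For very small $\gamma$ the base $1/(\delta\gamma)$ is unfavorable. For this case we give a tree algorithm with running time $(\poly(1/\epsilon)/\delta)^{\lceil1/\epsilon\rceil+3}nd$ (Theorem~\ref{thm-small}).
\end{enumerate}
For small fixed $\epsilon$ and $\delta\to0$, the first bound improves on~\cite{DY,D20} whenever $\gamma\ge\delta^{3/2}$, and the first and third together improve on them for every $\gamma$. We have not optimized the additive constants in the exponents. In general, the gap between $0.5/\epsilon$ and $0.76/\epsilon$ remains open.

\subsection{Other Related Work}

Core-sets were applied to clustering with outliers by B\u{a}doiu, Har-Peled and Indyk~\cite{BHI}. The greedy construction of size $\lceil2/\epsilon\rceil$ is from~\cite{BC03}. Shenmaier~\cite{She} gave an $O(n^{1/\epsilon^2+1}d)$ time scheme without extra outliers. About $1/(2\epsilon)$ points suffice to approximate the {\em radius} of an MEB~\cite{KS}, but they need not determine a good center. Recent results on MEB in streaming and dynamic models are in~\cite{GHM}.

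Our tools come from other areas. Averaging random points is Maurey's empirical method~\cite{Pis}. Our convex program is the {\em $Q$-aggregation} estimator studied by Dai, Rigollet and Zhang~\cite{DRZ}. In statistics it removes noise present in the data, whereas we add the noise deliberately. Bounding a probability from below by shifting a Gaussian is the idea behind the standard proof of the dual Sudakov inequality~\cite{LT}. Our use of it was also suggested by stochastic localization~\cite{Eld} and by the Gaussian representation of the Wills functional~\cite{Vit}.

\subsection{Preliminaries}

We write $Ball(c,r)$ for the closed ball with center $c$ and radius $r$. Point sets may contain repeated points.

\begin{definition}[MEB with Outliers]
Let $P\subset\mathbb{R}^d$ have $n$ points, and let $\gamma\in(0,1)$ with $\gamma n$ an integer. We denote by $\ro$ the least radius of a ball covering $(1-\gamma)n$ points. Any $(1-\gamma)n$ points in a ball of that radius form an optimal subset $\Po$.
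\end{definition}

\begin{definition}[Bi-criteria Approximation]
For $\epsilon,\delta\in(0,1)$, an $(\epsilon,\delta)$-approximation is a ball of radius at most $(1+\epsilon)\ro$ that misses at most $(1+\delta)\gamma n$ points.
\end{definition}

Put $\eta=\delta\gamma$. We assume $\eta<1-\gamma$, since otherwise there is nothing to cover. A point $y$ {\em serves} $\Po$ if $Ball(y,(1+\epsilon)\ro)$ misses at most $\eta n$ points of $\Po$. This ball is then an $(\epsilon,\delta)$-approximation. We use the real RAM model, with unit-cost elementary functions and random sampling.

We need some standard facts, all found in~\cite{BLM}. Let $B$ be a standard Gaussian vector, with density $\varphi$, and let $f$ be $L$-Lipschitz. Then
\begin{equation}\label{eq-gauss}
\E[Bf(B)]=\E\nabla f(B),\qquad \Var f(B)\le\E\|\nabla f(B)\|^2,\qquad \E e^{f(B)-\E f(B)}\le e^{L^2/2},
\end{equation}
and $\Pr[f(B)>\E f(B)+Lt]\le e^{-t^2/2}$ for $t\geq 0$. For distributions $\psi,\rho$ and an event $\mathcal{E}$, the Kullback--Leibler divergence satisfies
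\begin{equation}\label{eq-dp}
\KL(\psi\|\rho)\ge\psi(\mathcal{E})\ln\frac1{\rho(\mathcal{E})}-\ln2 .
\end{equation}

Section~\ref{sec-main} presents and analyzes the main algorithm. Section~\ref{sec-lower} proves the lower bound, and Section~\ref{sec-small} treats small outlier ratios.

\section{Our Algorithm and Analyses}\label{sec-main}

We first describe the denoiser. Let $\pi$ be the uniform distribution on a finite set $Q$. For a distribution $\nu$ on $Q$, let $m_\nu$ be its mean and $\Var(\nu)=\E_{q\sim\nu}\|q-m_\nu\|^2$. Fix an integer $k$ and a real $b\in(1,k)$. Given $u\in\mathbb{R}^d$ and $\sigma>0$, define $Y_\sigma(u)$ to be the mean of the distribution minimizing
\[
J(\nu)=\frac1{2k}\|u-km_\nu\|^2+\frac b2\Var(\nu)+\sigma^2\,\KL(\nu\|\pi).
\]
Translating $Q$ by $v$ and $u$ by $kv$ translates $Y_\sigma(u)$ by $v$. Scaling $Q$, $u$ and $\sigma$ together scales it. So consider $\sigma=1$, and put
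\[
\Lambda(x)=\ln\sum_{q\in Q}\pi(q)e^{\langle q,x\rangle-b\|q\|^2/2},\qquad
\nu_x(q)=\pi(q)e^{\langle q,x\rangle-b\|q\|^2/2-\Lambda(x)} .
\]
The function $\Lambda$ is convex, and its gradient and Hessian are the mean and the covariance matrix of $\nu_x$. For $t\ge0$, the map $x\mapsto x+t\nabla\Lambda(x)$ is the gradient of a smooth, strongly convex function, hence a diffeomorphism of $\mathbb{R}^d$. If $u=x+(k-b)\nabla\Lambda(x)$, expanding the squares gives
\begin{equation}\label{eq-strong}
J(\nu)=J(\nu_x)+\frac{k-b}2\|m_\nu-\nabla\Lambda(x)\|^2+\KL(\nu\|\nu_x).
\end{equation}
Thus the minimizer is unique, and
\begin{equation}\label{eq-tilt}
Y_1(u)=\nabla\Lambda(x)\qquad\text{where}\qquad u=x+(k-b)\nabla\Lambda(x).
\end{equation}

\subsection{Algorithm for MEB with Outliers}

Algorithm~\ref{alg} applies the denoiser to a noisy sum of $k$ random points. The noise gives this input a density $\rho$, which we can bound from below everywhere.

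For the analysis we build a second random input $U$ with mean $kc$, where $c$ is the unknown optimal center. We show that $Y_\sigma(U)$ is usually a good center, and that the distribution of $U$ has divergence at most about $k\ln(1/\eta)$ from $\rho$. By~\eqref{eq-dp}, the algorithm then succeeds with probability about $\eta^k$.

The natural choice is $U=kc+\sigma B$. With $k\approx1/(2\epsilon)$ it controls the distance to a typical inlier, but the fluctuation of $Y_\sigma(U)$ may push too many other inliers out of the ball. We therefore subtract from $U$ a feedback term that damps this fluctuation. Balancing the cost of the feedback against its benefit leads to $k\approx0.76/\epsilon$.

\begin{algorithm}[ht]
\caption{Sum, Perturb and Denoise}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $P,\gamma,\epsilon,\delta$, and the parameters $b,k,N,\sigma_0,\tau$ of Section~\ref{sec-quality}.
\ENSURE A list of candidate centers.
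\STATE Pick $p_0\in P$ uniformly. Let $\hat r$ be the least radius for which $Ball(p_0,\hat r)$ covers $(1-\gamma)n$ points. If $\hat r=0$, return $p_0$. Otherwise change coordinates so that $p_0=0$ and $\hat r=1/3$.
\STATE Draw $N$ independent uniform points of $P$, and replace each one of norm larger than $2/3$ by $0$. Call the result $Q$.
\STATE Independently draw $\sigma$ uniformly from $[\sigma_0,\sqrt k]$, points $q_1,\dots,q_k$ uniformly from $Q$, and a standard Gaussian vector $g$.
\STATE Compute a point $y$ within distance $\tau$ of $Y_\sigma(q_1+\dots+q_k+\sigma g)$.
\STATE Return $Q\cup\{y\}$ in the original coordinates.
\end{algorithmic}
\end{algorithm}

\subsection{Parameter Settings and Quality Guarantee}\label{sec-quality}

We use two settings. The parameter $\kappa$ is the strength of the feedback.
\begin{center}
\begin{tabular}{|l|c|c|c|c|c|}\hline
 &\ $\kappa$\ &\ $b$\ &\ $\omega$\ &\ $\lambda$\ &\ $\beta=b+\lambda(1-\kappa)^2$\ \\\hline
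Setting I & $0.4$ & $1.16$ & $0.02$ & $1$ & $1.52$\\\hline
Setting II & $0$ & $1+\epsilon/2$ & $\epsilon/2$ & $\epsilon/2$ & $1+\epsilon$\\\hline
\end{tabular}
\end{center}
Both satisfy $\omega\le1-\kappa$ and
\begin{equation}\label{eq-adm}
\frac{\kappa^2}4+\frac\omega8+\frac{4\kappa^3}{81(1-\kappa)}\le\frac{(b-1)(1-\kappa)}2 .
\end{equation}
In Setting I the left side is below $0.0478$ and the right side is $0.048$. Let
\[
k=\Big\lceil\frac\beta{2\epsilon}\Big\rceil+4,\qquad h=\frac{k-b}{1-\kappa},\qquad \chi=\frac{k-b}2+\frac{\omega h^2}{2k}.
\]
These definitions give
\begin{equation}\label{eq-rel}
k\le(1+2\epsilon)(k-\beta),\qquad h+b=k+\kappa h,\qquad h\ge k/2,\qquad \chi\le h .
\end{equation}
Next put $\alpha=\min\{1,2(1-\gamma)\}$ and
\[
\ell_0=\ln\frac1\alpha+\frac1\lambda\ln\frac{2\alpha}\eta,\qquad \xi=\frac1{4+\ell_0},\qquad
M=\frac k\lambda+\frac6\omega,\qquad \ell=\ell_0+\frac Mk\ln\frac1\xi .
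\]
Finally, $\sigma_0=\frac\epsilon{12}\sqrt{(b-1)/\ell}$, $\tau=\epsilon^2/300$, and $N=\lceil c_1\epsilon^{-4}\eta^{-2}\rceil$ for a large absolute constant $c_1$.

\begin{theorem}\label{thm-main}
There is an absolute constant $c_0$ with the following property. For every optimal subset $\Po$, the output of Algorithm~\ref{alg} contains a point serving $\Po$ with probability at least $1/C$, where
\begin{enumerate}
\item[(i)] $C=\big(\frac{c_0}{\delta\gamma}\ln\frac2{\delta\gamma}\big)^{0.76/\epsilon+c_0}$ in Setting I;
\item[(ii)] $C=O_{\epsilon,\theta}\big((\delta\gamma)^{-1/(2\epsilon)-c_0}\big)$ in Setting II, if $\delta\gamma\ge\theta(1-\gamma)$ for a fixed $\theta>0$.
\end{enumerate}
\end{theorem}

We prepare the proof with five lemmas. The first four concern an arbitrary finite set $Q$ and an arbitrary point $c$. We begin by constructing $U$.

\begin{lemma}\label{lem-plant}
For each $\sigma>0$ there are random vectors $U$ and $Y$, both smooth functions of a standard Gaussian vector $B$, such that
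\begin{equation}\label{eq-plant}
Y=Y_\sigma(U),\qquad U=kc+\sigma B-\kappa h(Y-\E Y).
\end{equation}
Moreover, $\E Y$ and $\E\|Y-\E Y\|^2$ are continuous in $\sigma$.
\end{lemma}
\begin{proof}
Scale so that $\sigma=1$. Define $T(z)=\nabla\Lambda(x)$, where $x+h\nabla\Lambda(x)=z$. The Jacobian of $T$ is $\Sigma(I+h\Sigma)^{-1}$ with $\Sigma=\nabla^2\Lambda(x)$, so $T$ is $(1/h)$-Lipschitz. Hence $y\mapsto\E T(kc+\kappa hy+B)$ is a $\kappa$-contraction. Let $\bar y$ be its fixed point.

Let $x$ solve $x+h\nabla\Lambda(x)=kc+\kappa h\bar y+B$, and set $Y=\nabla\Lambda(x)$ and $U=x+(k-b)Y$. Then $\E Y=\bar y$, and~\eqref{eq-plant} follows from~\eqref{eq-tilt} and $h-(k-b)=\kappa h$.

The map $T$ is jointly continuous in $z$ and the scaled points, and its values lie in their convex hull. The contraction factor does not depend on $\sigma$. Dominated convergence therefore gives the continuity of $\bar y$, and then of $\E\|Y-\bar y\|^2$. \qed
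\end{proof}

For a given $\sigma$, we pass to {\em normalized coordinates} by scaling to $\sigma=1$ and then translating so that $\E Y=0$. Both operations preserve~\eqref{eq-plant}. Define $\Lambda$ in these coordinates and let $x=U-(k-b)Y$. Then
\begin{equation}\label{eq-norm}
Y=\nabla\Lambda(x),\qquad x=kc+B-hY,\qquad U=kc+B-\kappa hY .
\end{equation}
Write $\Sigma=\nabla^2\Lambda(x)$ and $A=h\Sigma(I+h\Sigma)^{-1}$. The matrix $A$ is symmetric with eigenvalues in $[0,1)$, and $\partial Y/\partial B=A/h$. In particular, $Y$ is $(1/h)$-Lipschitz in $B$. With $D=\E\|Y\|^2$, the facts in~\eqref{eq-gauss} give
\begin{equation}\label{eq-stein}
h\,\E\langle Y,B\rangle=\E\,\tr A,\qquad h^2D\le\E\,\tr A^2 .
\end{equation}
Still in normalized coordinates, define
\begin{align*}
f(q)&=k\langle q,c\rangle-\frac b2\|q\|^2-\frac k2\|c\|^2+\chi D,\\
\Phi(\sigma)&=\ln\sum_q\pi(q)e^{f(q)}=\Lambda(kc)-\frac k2\|c\|^2+\chi D .
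\end{align*}
The quantity $\Phi$ controls both the divergence and the quality of $Y$. The next lemma is the key step.

\begin{lemma}\label{lem-kl}
Let $\psi$ be the density of $U$, and let $\rho$ be the density of $q_1+\dots+q_k+\sigma g$. Then $\KL(\psi\|\rho)\le-k\Phi(\sigma)$.
\end{lemma}
\begin{proof}
The divergence is unchanged by passing to normalized coordinates. We have $\rho(u)=\E_{\pi^k}\varphi(u-\sum_iq_i)$. Changing the measure from $\pi^k$ to $\nu^k$ and applying Jensen's inequality gives the mean-field bound
\[
\ln\rho(u)\ge\ln\varphi(u-km_\nu)-\frac k2\Var(\nu)-k\,\KL(\nu\|\pi).
\]
Take $u=U$ and $\nu=\nu_x$. Then $m_\nu=Y$, $\Var(\nu)=\tr\Sigma$, and $\KL(\nu\|\pi)=\langle Y,x\rangle-\frac b2(\tr\Sigma+\|Y\|^2)-\Lambda(x)$. Therefore
\begin{equation}\label{eq-rho}
-\ln\rho(U)\le-\ln\varphi(U-kY)+k\langle Y,x\rangle-\frac{kb}2\|Y\|^2-k\Lambda(x)-\frac{k(b-1)}2\tr\Sigma .
\end{equation}
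The map $B\mapsto U$ differs from the identity by a $\kappa$-contraction. It is thus a diffeomorphism, with Jacobian $I-\kappa A$, and
\begin{equation}\label{eq-psi}
\ln\psi(U)=\ln\varphi(B)-\ln\det(I-\kappa A).
\end{equation}
By~\eqref{eq-norm} and~\eqref{eq-rel}, $U-kY=kc+B-(h+b)Y$. Since $\E Y=0$, we obtain
\begin{align*}
\E\ln\frac{\varphi(B)}{\varphi(U-kY)}&=\frac{k^2}2\|c\|^2+\frac{(h+b)^2}2D-(h+b)\E\langle Y,B\rangle,\\
\E\langle Y,x\rangle&=\E\langle Y,B\rangle-hD,\\
\E\Lambda(x)&\ge\Lambda(\E x)=\Lambda(kc).
\end{align*}
Now add~\eqref{eq-rho} and~\eqref{eq-psi} and take expectations. Because $h+b=k+\kappa h$, the coefficient of $\E\langle Y,B\rangle$ is $-\kappa h$, and the coefficient of $D$ is
\[
\frac{(h+b)^2}2-kh-\frac{kb}2=\frac{\kappa^2h^2}2-\frac{k(k-b)}2=\frac{(\kappa^2+\omega)h^2}2-k\chi .
\]
Let $a_1,\dots,a_d$ be the eigenvalues of $A$. Those of $h\Sigma$ are $a_i/(1-a_i)$. Using~\eqref{eq-stein} and $k/h\ge1-\kappa$, we arrive at
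\[
\KL(\psi\|\rho)+k\Phi(\sigma)\le\E\sum_i\Big[\frac{\kappa^2+\omega}2a_i^2-\kappa a_i-\ln(1-\kappa a_i)-\frac{(b-1)(1-\kappa)}2\cdot\frac{a_i}{1-a_i}\Big].
\]
It remains to see that no summand is positive. For $a\in[0,1)$, the power series of the logarithm bounds the first three terms by
\[
\Big(\kappa^2+\frac\omega2\Big)a^2+\frac{\kappa^3a^3}{3(1-\kappa)}\le\Big(\frac{\kappa^2}4+\frac\omega8+\frac{4\kappa^3}{81(1-\kappa)}\Big)\frac a{1-a},
\]
where we used $a(1-a)\le1/4$ and $a^2(1-a)\le4/27$. Inequality~\eqref{eq-adm} completes the proof. \qed
\end{proof}

\begin{lemma}\label{lem-sigma}
If $\epsilon/6\le\|q-c\|\le1$ for all $q\in Q$, then $\Phi(\sigma^*)=-\ell$ for some $\sigma^*\in[\sigma_0,\sqrt k]$.
\end{lemma}
\begin{proof}
In normalized coordinates, $f(q)\ge-\frac k2\|q-c\|^2$. Undoing the scaling gives $\Phi(\sigma)\ge-k/(2\sigma^2)$. Hence $\Phi(\sqrt k)\ge-1/2>-\ell$.

For an upper bound, convexity gives $\Lambda(x)\le\Lambda(B)+\langle Y,x-B\rangle$. By~\eqref{eq-norm} and Jensen's inequality,
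\[
\Lambda(kc)\le\E\Lambda(x)\le\E\Lambda(B)-hD\le\ln\sum_q\pi(q)e^{-(b-1)\|q\|^2/2}-hD .
\]
We have $\chi\le h$ and $\frac{b-1}2\|q\|^2+\frac k2\|c\|^2\ge\frac{b-1}4\|q-c\|^2$. Undoing the scaling now gives $\Phi(\sigma)\le-(b-1)\epsilon^2/(144\sigma^2)$, so $\Phi(\sigma_0)\le-\ell$. Since $\Phi$ is continuous by Lemma~\ref{lem-plant}, the claim follows. \qed
\end{proof}

\begin{lemma}\label{lem-prob}
Suppose that $\Phi(\sigma)=-\ell$, and let $S\subseteq Q$ satisfy $\pi(S)\le\alpha$. Let $\mathcal{E}$ be the set of all $u$ with
\[
\pi\big(\{q\in S:\|q-Y_\sigma(u)\|^2>(1+2\epsilon)\|q-c\|^2\}\big)\le\eta/2 .
\]
Then $\rho(\mathcal{E})\ge p^*:=\frac14e^{-k\ell-2k-2M}$.
\end{lemma}
\begin{proof}
We first bound $\psi(\mathcal{E})$, working in normalized coordinates. Call $q\in S$ bad if $\|q-Y\|^2>(1+2\epsilon)\|q-c\|^2$. By~\eqref{eq-rel}, a bad point satisfies
\[
0<\frac{k-\beta}2\|q-Y\|^2-\frac k2\|q-c\|^2=f(q)+Z(q)+W,
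\]
where
\[
Z(q)=-(k-\beta)\langle q,Y\rangle-\frac{\beta-b}2\|q\|^2,\qquad W=\frac{k-\beta}2\|Y\|^2-\chi D .
\]

As a function of $B$, the term $(k-\beta)\langle q,Y\rangle$ has mean zero and is $(1-\kappa)\|q\|$-Lipschitz. Since $\beta-b=\lambda(1-\kappa)^2$, the last fact in~\eqref{eq-gauss} gives $\E e^{\lambda Z(q)}\le1$. By the inequalities of Markov and H\"older, with probability at least $1-\xi$,
\begin{equation}\label{eq-z}
\sum_{q\in S}\pi(q)e^{\lambda(f(q)+Z(q))}\le\frac1\xi\sum_{q\in S}\pi(q)e^{\lambda f(q)}\le\frac{\alpha^{1-\lambda}e^{-\lambda\ell}}\xi .
\end{equation}
Let $t=\sqrt{2\ln(1/\xi)}$. With probability at least $1-\xi$ we also have $\|Y\|\le\sqrt D+t/h$. In that case
\begin{equation}\label{eq-w}
W\le t\sqrt D-\frac{\omega h^2}{2k}D+\frac{t^2}{2h}\le\frac{kt^2}{2\omega h^2}+\frac{t^2}{2h}\le\frac6{\omega k}\ln\frac1\xi .
\end{equation}
When~\eqref{eq-z} and~\eqref{eq-w} both hold, the definitions of $\ell$ and $\ell_0$ show that the bad points have mass at most
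\[
e^{\lambda W}\xi^{-1}\alpha^{1-\lambda}e^{-\lambda\ell}\le\alpha^{1-\lambda}e^{-\lambda\ell_0}=\eta/2 .
\]
Thus $\psi(\mathcal{E})\ge1-2\xi$. By Lemma~\ref{lem-kl} and~\eqref{eq-dp},
\[
\ln\frac1{\rho(\mathcal{E})}\le(k\ell+\ln2)\Big(1+\frac2{2+\ell_0}\Big)\le k\ell+2k+2M+\ln4 .
\]
The last step uses $k\ell=k\ell_0+M\ln(4+\ell_0)\le(k+M)(2+\ell_0)$. \qed
\end{proof}

We now return to the instance. Let $c$ be the center of the MEB of $\Po$, and write $r=\ro$. Suppose that $p_0\in\Po$ and $\hat r>0$. Then $r\le\hat r\le2r$, so after Step~1 we have $1/6\le r\le1/3$ and $\|c\|\le1/3$. Step~2 moves no point of $\Po$, and $\|q-c\|\le1$ for all $q\in Q$. Let $S$ consist of the members of $Q$ that were drawn from $\Po$.

\begin{lemma}\label{lem-sample}
With probability at least $1/2$ over Step~2, we have $\pi(S)\le\alpha$, and $\Po$ is served by every $y\in Ball(0,1)$ that satisfies
\[
\pi\big(\{q\in S:\|q-y\|^2>(1+2\epsilon+\epsilon^2/2)r^2\}\big)\le\eta/2 .
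\]
\end{lemma}
\begin{proof}
Let $\phi$ equal $0$ up to $(1+2\epsilon+\epsilon^2/2)r^2$, equal $1$ from $(1+\epsilon)^2r^2$ on, and be linear in between. It is $(72/\epsilon^2)$-Lipschitz. Consider the function $p\mapsto\mathbf{1}[p\in\Po]\,\phi(\|p-y\|^2)$. Let $X$ be the supremum, over $\|y\|\le1$, of its average on $P$ minus its average on the sample. Taking $y=c$ shows that $X\ge0$. Symmetrization and the contraction principle~\cite{LT}, with independent random signs $s_q$, give
\[
\E X\le\frac{144}{\epsilon^2N}\,\E\sup_{\|y\|\le1}\sum_{q\in Q}s_q\big(\|y\|^2-2\langle q,y\rangle\big)\le\frac{432}{\epsilon^2\sqrt N}.
\]
For large $c_1$, Markov's inequality gives $X\le\eta/2$ with probability at least $3/4$, which implies the second claim. By Chebyshev's inequality, $\pi(S)\le1-\gamma+\eta\le\alpha$ with probability at least $3/4$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm-main}]
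We have $p_0\in\Po$ with probability $1-\gamma>\eta$. Assume that this happens. If $\hat r=0$, then $p_0$ serves $\Po$. Otherwise, fix a sample $Q$ as in Lemma~\ref{lem-sample}. If some $q\in Q$ lies within $\epsilon r$ of $c$, then $q$ serves $\Po$. In the remaining case, Lemma~\ref{lem-sigma} provides $\sigma^*$.

Write $v=\sum_iq_i$, and let $g'$ be the projection of $g$ onto the span of $Q$. By Lemma~\ref{lem-prob} and Gaussian concentration, with probability at least $p^*/2$ we have both
\[
v+\sigma^*g\in\mathcal{E}\qquad\text{and}\qquad\|g'\|\le\Gamma:=\sqrt N+\sqrt{2\ln(2/p^*)} .
\]
Put $\zeta=\tau^2/(2\Gamma+4\sqrt k\ln N)$. Independently of these events, $|\sigma-\sigma^*|\le\zeta$ with probability at least $\zeta/\sqrt k$. Assume all three.

For the input $v+\sigma g$, the terms of $J$ that depend on both $\nu$ and $\sigma$ are $-\sigma\langle g',m_\nu\rangle+\sigma^2\KL(\nu\|\pi)$. Since $\|m_\nu\|\le1$ and $\KL(\nu\|\pi)\le\ln N$, replacing $\sigma^*$ by $\sigma$ changes their sum by at most $\tau^2/2$. By~\eqref{eq-strong},
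\[
\frac{k-b}2\,\|Y_\sigma(v+\sigma g)-Y_{\sigma^*}(v+\sigma^*g)\|^2\le\tau^2 .
\]
So the computed point $y$ is within $2\tau$ of $Y^*=Y_{\sigma^*}(v+\sigma^*g)$, and in particular $\|y\|\le1$. If $\|q-Y^*\|^2\le(1+2\epsilon)r^2$, then
\[
\|q-y\|^2\le(1+2\epsilon)r^2+3\tau\le(1+2\epsilon+\epsilon^2/2)r^2 .
\]
Hence $y$ serves $\Po$ by Lemma~\ref{lem-sample}.

Altogether the success probability is at least $\eta\zeta p^*/(4\sqrt k)=p^*/\poly(1/\epsilon,1/\eta)$, where the degree of the polynomial is an absolute constant. Also,
\[
1/p^*=4\,e^{k(\ell_0+2)}\big(e^2(4+\ell_0)\big)^M .
\]
In Setting I we have $\ell_0=\ln(2/\eta)$, $M=k+300$ and $k\le0.76/\epsilon+5$. As $\poly(1/\epsilon)=2^{O(k)}$, this proves~(i). In Setting II we have $\ell_0\le\ln\frac1\eta+\frac2\epsilon\ln\frac4\theta$ and $k\le\frac1{2\epsilon}+6$. Here $M$ depends only on $\epsilon$, so the last factor is $O_{\epsilon,\theta}(1/\eta)$. This proves~(ii). \qed
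\end{proof}

\subsection{Complexity Analyses}

\textbf{Time Complexity.} Step~1 takes $O(nd)$ time by linear-time selection. For Step~4, scale by $1/\sigma$. By~\eqref{eq-tilt}, it suffices to minimize
\[
\tfrac12\|x\|^2-\langle u,x\rangle+(k-b)\Lambda(x)
\]
and evaluate $\nabla\Lambda$, which is $\sigma^{-2}$-Lipschitz. The Hessian of this objective lies between $I$ and $(1+k/\sigma^2)I$, and the minimizer is within $k/\sigma$ of $u$. Gradient descent started at $u$ therefore reaches the required accuracy in $O(k\sigma_0^{-2}\ln\frac k{\sigma_0\tau})$ steps, each taking $O(Nd)$ time. One run thus takes $O(nd)+\poly(1/\epsilon,1/\eta)\,d$ time.

\smallskip
\noindent\textbf{Space Complexity.} Besides the input, a run stores $n$ distances, the sample, and a constant number of vectors. This is $O((n+N)d)$ space in total.

\subsection{Boosting}

Run Algorithm~\ref{alg} independently $\lceil C\ln(1/\mu)\rceil$ times. For each candidate, compute in $O(nd)$ time the smallest ball around it that misses at most $(1+\delta)\gamma n$ points, and keep the smallest ball seen. The polynomial factors are absorbed by increasing $c_0$. To allow no extra outliers, take $\delta=1/(2\gamma n)$.

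\begin{corollary}\label{cor}
For $\mu\in(0,1/2]$, an $(\epsilon,\delta)$-approximation can be computed with probability at least $1-\mu$ in $O(Cnd\ln\frac1\mu)$ time, with $C$ as in Theorem~\ref{thm-main}. A ball of radius at most $(1+\epsilon)\ro$ that covers $(1-\gamma)n$ points can be computed with the same probability in $(O(n\ln n))^{0.76/\epsilon+O(1)}d\ln\frac1\mu$ time.
\end{corollary}

\section{A Lower Bound on the Number of Candidates}\label{sec-lower}

Our boosted algorithm, like the enumeration of core-sets, produces a list that serves any prescribed optimal subset with good probability. We show that such lists need the exponent $1/(2\epsilon)$. This restricts the method; it is not a lower bound on the running time of arbitrary algorithms.

\begin{theorem}\label{thm-lower}
Let $\epsilon\le1/4$ and $m=\lfloor1/(2\epsilon)\rfloor$. Take integers $z\ge m$ and $n\ge z+m$, and put $\gamma=z/n$ and $\delta=1/(z+1)$. There is an $n$-point instance on which any random list that serves each optimal subset with probability at least $1/2$ has expected size at least $\frac12(3\epsilon^2/\delta)^m$.
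\end{theorem}
\begin{proof}
Take $z+m$ orthonormal vectors and $n-z-m$ copies of the origin. The MEB of $i\ge2$ of the vectors has squared radius $1-1/i$ and contains the origin. Hence $\ro^2=1-1/m$, and each choice of $m$ vectors, together with all copies of the origin, is an optimal subset.

Since $\eta n<1$, the ball around a serving point must cover the whole subset. We have $(1+\epsilon)^2\ro^2\le(1+\epsilon)^2(1-2\epsilon)\le1-3\epsilon^2$, so this ball covers some number $i\le1/(3\epsilon^2)$ of the vectors. The fraction of the above subsets served by one point is therefore at most
\[
\binom im\Big/\binom{z+m}m\le\Big(\frac i{z+m}\Big)^m\le\Big(\frac\delta{3\epsilon^2}\Big)^m .
\]
The list serves at least half of them in expectation, and the bound follows. \qed
\end{proof}

For $n=z+m$ we have $\gamma\ge1/2$ and $\delta\gamma\ge\epsilon(1-\gamma)$. Thus, for $\theta\le\epsilon$, the exponent in Theorem~\ref{thm-main}(ii) is optimal for such lists up to an additive absolute constant.

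\section{Extension for Small Outlier Ratios}\label{sec-small}

We now remove $\gamma$ from the base, at the price of the exponent $1/\epsilon$. We may assume $\gamma\le1/2$, since otherwise the base $1/(\delta\gamma)$ is already at most $2/\delta$. The algorithm builds a tree as in~\cite{DY}. Its analysis combines the exchange argument for optimal core-sets~\cite{BC08} with the symmetry argument behind the sampling lemma of G\"artner and Welzl~\cite{GW}.

Let $c_X$ and $r_X$ be the center and radius of the MEB of $X$. We use two results of~\cite{BC03}. First,
\begin{equation}\label{eq-meb}
X\subseteq Ball(y,R)\quad\Longrightarrow\quad R^2\ge r_X^2+\|y-c_X\|^2 .
\end{equation}
Second, let $y_1\in X$ and $y_{t+1}=y_t+(x_t-y_t)/(t+1)$, where $x_t$ is a point of $X$ farthest from $y_t$. Then $\|y_t-c_X\|\le r_X/\sqrt t$.

In this section, $j=\lceil1/\epsilon\rceil+1$ and $\tau=c_2\epsilon^4$ for a small absolute constant $c_2$. The number $K=\poly(1/\epsilon)$ is fixed in the proof below. Draw independent uniform samples $F$ and $G$ from $P$, of sizes $\lfloor1/\gamma\rfloor$ and $s=\lceil40K/\eta\rceil$. Give each sampled point an independent uniform real label, used to break ties.

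For a set $T$, let $o(T)=y_{\lceil\tau^{-2}\rceil}$ be the result of the above iteration on $F\cup T$, started at the point of $F$ farthest from the origin. Let $R(T)$ be the largest distance from $o(T)$ to $F\cup T$. Then
\[
\|o(T)-c_{F\cup T}\|\le\tau r_{F\cup T},\qquad r_{F\cup T}\le R(T)\le(1+\tau)r_{F\cup T}.
\]
The tree has root $\emptyset$ and depth $j+1$. The candidate at node $T$ is $o(T)$. Its children are the sets $T\cup\{p\}$, where $p$ ranges over the $\min\{s,\lceil20K\gamma s\rceil\}$ points of $G$ farthest from $o(T)$.

\begin{theorem}\label{thm-small}
Let $\gamma\le1/2$. For every optimal subset $\Po$, with probability at least $1/7$ some candidate in the tree serves $\Po$. The tree can be built and evaluated in $(\poly(1/\epsilon)/\delta)^{\lceil1/\epsilon\rceil+3}nd$ time.
\end{theorem}

The following lemma restates estimates from~\cite{BC03,BC08}.

\begin{lemma}\label{lem-swap}
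Adding to $X$ a point at distance at least $(1+1/j)r_X$ from $c_X$ multiplies $r_X^2$ by at least $1+\frac1{j(j+1)}$. Among any $j+2$ points of $X$, there is one whose deletion multiplies $r_X^2$ by at least $1-\frac1{(j+1)^2}$.
\end{lemma}
\begin{proof}
Assume $r_X=1$. If the addition moves the center by $L$, then by~\eqref{eq-meb} and the triangle inequality the new radius is at least
\[
\max\big\{\sqrt{1+L^2},\,1+1/j-L\big\}\ge1+\frac1{2j(j+1)}.
\]
For the deletion, write $c_X$ as a convex combination of points of $X$ on the boundary of the MEB. One of the $j+2$ points has weight $w\le1/(j+2)$. Delete it and renormalize the weights. The mean moves by at most $w/(1-w)\le1/(j+1)$. The new variance is thus at least $1-(j+1)^{-2}$, and it is a lower bound on the new squared radius. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm-small}]
We have $F\subseteq\Po$ with probability at least $1/4$. Independently, by the inequalities of Markov and Chebyshev, $G$ has at most $10\gamma s$ outliers and at least $s/4$ inliers with probability at least $4/5$. Condition on these events and on which positions of $G$ hold inliers. Let $G'$ be the inliers of $G$. Then $H=F\cup G'$ consists of independent uniform points of $\Po$.

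The following procedure is used only in the analysis. Start with $T=\emptyset$, and let $p$ be the point of $H$ farthest from $o(T)$. If $\|p-o(T)\|\le(1+1/j+\tau)R(T)$, stop. Otherwise add $p$ to $T$. If now $|T|=j+2$, delete the point of $T$ that leaves the largest value of $R$. Then repeat.

The two factors in Lemma~\ref{lem-swap} have product $1+(j+1)^{-3}$. So each round multiplies $r_{F\cup T}$ by at least $\sqrt{1+(j+1)^{-3}}/(1+\tau)=1+\Omega(\epsilon^3)$. After the first round, $r_{F\cup T}\ge r_H/2$, because $o(\emptyset)$ lies in the convex hull of $F$. As $r_{F\cup T}\le r_H$ always holds, the loop stops after $O(\epsilon^{-3})$ rounds.

The procedure then orders part of the final set $T$. Put $T_0=\emptyset$. While some point of $T$ lies outside $Ball(o(T_i),R(T_i))$, add the first such point to form $T_{i+1}$. Let $T_*$ be the last set. Its ball covers $F\cup T$ and has radius at most $(1+\tau)r_{F\cup T}$. By~\eqref{eq-meb}, $\|o(T_*)-c_{F\cup T}\|\le\sqrt{3\tau}\,r_{F\cup T}$. Hence every point of $H$ is within
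\begin{equation}\label{eq-final}
\big((1+1/j+\tau)(1+\tau)+\tau+\sqrt{3\tau}\big)\ro\le(1+\epsilon)\ro
\end{equation}
of $o(T_*)$; here we used $\epsilon-1/j\ge\epsilon^2/2$. As its last action, the procedure finds the point of $H$ farthest from $o(T_*)$.

This procedure accesses $F$ and $H$ only through farthest-point queries, and it makes at most $K=\poly(1/\epsilon)$ of them. Say that a point {\em beats} a query if it is strictly farther from the query point than the answer is. Fix $a\in G'$, and run the procedure again with $F\cup\{a\}$ in place of $F$ and with the same $H$. The two runs agree until an $F$-query returns $a$. So if $a$ beats an $F$-query in the first run, it is the answer to an $F$-query in the second. By symmetry among the points of $F\cup\{a\}$, this has probability at most $K/(|F|+1)\le K\gamma$.

In the same way, add a fresh uniform point of $\Po$ to $G'$. By symmetry among the points of the enlarged $G'$, it beats an $H$-query of the original run with probability at most $K/(|G'|+1)\le\eta/10$.

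By Markov's inequality, the following two events hold together with probability at least $4/5$.
\begin{itemize}
\item At most $\eta n$ points of $\Po$ beat an $H$-query. Then $o(T_*)$ serves $\Po$, by~\eqref{eq-final} and the last query.
\item At most $10K\gamma s$ points of $G'$ beat an $F$-query. A point outside $Ball(o(T_i),R(T_i))$ beats the $F$-query used to compute $R(T_i)$. So at most $20K\gamma s$ points of $G$ lie outside this ball, and $T_{i+1}$ is a child of $T_i$.
\end{itemize}
Thus $T_*$ is a node of the tree and serves $\Po$ with probability at least $\frac14\cdot\frac45\cdot\frac45>\frac17$.

Each node has $O(K^2/\delta)$ children. Since $1/\gamma\le n$, processing a node takes $\poly(1/\epsilon)\,nd/\delta$ time. The depth is $\lceil1/\epsilon\rceil+2$, which gives the running time. \qed
\end{proof}

\section{Conclusion}

MEB with outliers can be approximated faster than optimal core-sets can be enumerated. Denoising a perturbed sum of random points gives the exponent $0.76/\epsilon$ in general. When the inliers are few it gives $1/(2\epsilon)$, which matches our lower bound for candidate lists. Two questions remain open: whether $1/(2\epsilon)$ is attainable on all instances, and whether an exponent below $1/\epsilon$ is possible with a base independent of $\gamma$.

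\end{document}
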